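# On the Smallest Eigenvalue of Multi-Space Euclidean Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent Euclidean random matrices of size $N$ must be added before the smallest eigenvalue of their sum reaches the edge predicted by free probability. We consider positive semidefinite kernels on the torus with positive mean and power-law Fourier coefficients, which include the overlap of spherical place fields in any dimension. When the number of spaces satisfies $L\to\infty$ and $L=O(N)$, we determine the smallest eigenvalue up to an error negligible compared with the edge. A sharp transition takes place at $L$ of order $\sqrt{\log N}$. On the circle, for positive Fourier coefficients asymptotic to a multiple of $k^{-2}$, it occurs at $L\sim1.21\ldots\sqrt{\log N}$.

## I. Introduction

Euclidean Random Matrices (ERM), whose entries depend on the relative positions of random points, were introduced by Mézard, Parisi and Zee [1]. At high density their leading eigenvalues approach the Fourier coefficients of the kernel [2,3]. Battista and Monasson [4] defined Multi-space ERM (MERM) to describe $N$ place cells coding for $L$ environments [5]:

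$$M_{ij}=\frac1N\sum_{\ell=1}^L\Gamma(r_i^\ell-r_j^\ell),\qquad \alpha=\frac LN .$$

The points $r_i^\ell$ are independent and uniform in the unit torus $\mathcal H_D$. Write $\gamma_k=\hat\Gamma(k)$ and $q_k(s)=\gamma_k/(1+s\gamma_k)$. The free-probability and replica calculations of [4] give, for the functional inverse of the resolvent,

$$z(s)=\Sigma_0(s)-\frac1s,\qquad \Sigma_0(s)=\alpha\sum_{k\ne0}q_k(s).\tag{1}$$

We have $z'(s)=(1-\tau(s))/s^2$, where $\tau(s)=\alpha\sum_{k\neq0}(sq_k)^2$ is increasing. Thus $z$ is maximal at the point $s_*$ where $\tau=1$, and $z_-=z(s_*)$ is the predicted lower edge of the spectrum. *How many spaces are needed for the smallest eigenvalue $\lambda_{\min}$ of $M$ to lie at this edge?*

We assume throughout that $\Gamma$ is a fixed, continuous, real, even function and that, for some $a>D$ and $\beta=D/a$,

$$\gamma_0>0,\qquad 0\le\gamma_k\le C|k|^{-a}\ \ (k\neq0),\qquad \#\{k:\gamma_k>t\}\ge ct^{-\beta}\ \text{ for small }t.\tag{2}$$

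The basic kernel of [4], the overlap of two balls of radius less than $1/2$, satisfies (2) with $a=D+1$; see Section V.

Let $dm=dr/\alpha$. For a real trigonometric polynomial $f$ with frequencies in $\{k\ne0:\gamma_k>0\}$, put $\|f\|_\Gamma^2=\alpha^{-1}\sum_k|\hat f(k)|^2/\gamma_k$. For $b>0$ define

$$\Sigma_b(s)=\sup_{f,\ \theta>0}\Big\{2f(0)-\|f\|_\Gamma^2-\frac s\theta\Big(b+\int(e^{\theta f^2}-1)\,dm\Big)\Big\},\tag{3}$$

$$z_b=\max_{0<s\le s_*}\min\{z(s),\Sigma_b(s)\}.$$

**Theorem.** *Assume (2), $L\to\infty$ and $L=O(N)$, and set $b=(\log N)/L^2$. Then $z_-\asymp\alpha^{a/D}$ and*

$$\frac{\lambda_{\min}-z_b}{z_-}\longrightarrow0\quad\text{in probability}.\tag{4}$$

*The solution $b_c(\alpha)$ of $\Sigma_{b_c}(s_*)=z_-$ stays between two positive constants, and $\lambda_{\min}/z_-\to1$ in probability if and only if $\limsup b/b_c\le1$. If $b\to\infty$, the ratio tends to $0$ in probability.*

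The scale has a simple heuristic explanation. Near the edge, a region one wavelength across contains about $L$ points in each space, so a site has about $L^2$ neighbours. A finite relative excess of neighbours has probability $e^{-cL^2}$. It occurs at one of the $N$ sites when $L^2\lesssim\log N$, and can then bind an eigenvector. The optimal density around that site turns out to be $e^{\theta f^2}$.

Localization on a single defect goes back, for random graphs, to Biroli and Monasson [6]. The closest rigorous results concern sparse matrices with independent entries, where outliers appear at mean degree of order $\log N$ [7–10]. The entries of a MERM are dependent, and the defect is a whole density profile rather than a vertex degree. Marchenko–Pastur laws for vectors with independent blocks [11] and freeness over the diagonal [12] address the bulk of the spectrum. So does the weak convergence theorem of [13] for randomly permuted graphs. The universality inequalities of Brailovskaya and van Handel [14] do control edges, but for summands of size $L^{-1/2}$, as here, their error terms require $L\gg(\log N)^4$.

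Section II collects properties of (3). Section III proves the lower bound on $\lambda_{\min}$ by the non-backtracking method of [9,15,16]. Section IV proves the upper bound by planting a defect. Section V treats place fields, solves the variational problem on the circle and discusses eigenvectors. Section VI concludes.

## II. The variational problem

### A. Normalization

Constants $c,C$ are independent of $N$ and of the small parameter $\varepsilon$ used below, unless they carry a subscript. "With high probability" (w.h.p.) means with probability tending to one. We write $\chi_k(r)=e^{2\pi{\rm i}k\cdot r}$.

By (2), $\tau(s)\le C\alpha s^\beta$ for all $s$, with a matching lower bound for large $s$. Hence $s_*\asymp\alpha^{-1/\beta}$. The problem is homogeneous in $\Gamma$, so we replace $\Gamma$ by $s_*\Gamma$. From now on $s_*=1$, $\gamma_0\ge c$, and

$$\gamma_k\le C(\alpha^{1/D}|k|)^{-a},\qquad \alpha\,\#\{k\ne0:\gamma_k>T\}\le CT^{-\beta},\qquad \Sigma_0(s)\le Cs^{\beta-1}.\tag{5}$$

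Moreover, at least $c/\alpha$ of the coefficients with $k\neq0$ lie in an interval $[c,C]$. Therefore

$$z_-=\alpha\sum_{k\neq0} q_k(1)\big(1-q_k(1)\big)\asymp1,$$

which is the claim $z_-\asymp\alpha^{a/D}$ in the original units. Fix a rational $s_0\in(0,1)$ such that $z\le-1$ on $(0,s_0]$. On $[s_0,1]$ we have $\Sigma_0\asymp1$ and $\tau'\ge c$.

We may also discard the frequencies beyond a sufficiently large, $N$-dependent cutoff. All the quantities above converge when the cutoff is removed at fixed $N$, and our bounds do not depend on it. All matrices below are thus finite.

### B. Bounds on the maximizer

Put $Q_s(f)=\|f\|_\Gamma^2+s\int f^2dm=\alpha^{-1}\sum|\hat f(k)|^2/q_k$.

**Lemma 1.** *Let $s\in[s_0,1]$ and $b>0$.*

1. *$\Sigma_b(s)\ge\Sigma_0(s)-C\sqrt b$ and $\Sigma_b(s)\ge c/(1+b)$.*
2. *The supremum (3) is attained, with $Q_s(f)+\|f\|_\infty+b/\theta\le C$. It is decreasing and uniformly Lipschitz in $s$ and in $\log b$.*
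3. *If $\Sigma_b(s)\ge\eta>0$, then $b\le C_\eta$, and $\theta\le C_\eta$ at the maximizer.*

*Proof.* Let $\hat f_0(k)=\alpha q_k$ for $k\neq0$, so that $f_0(0)=\|f_0\|_\infty=Q_s(f_0)=\Sigma_0$. Testing (3) with $(\xi f_0,\xi^{-2})$, where $\xi=c/(1+b)$, gives the second bound in part 1. Testing with $(f_0,\sqrt b)$ gives the first for $b\le1$, and it is trivial for $b>1$.

Suppose the expression in (3) is at least $\eta>0$. By Cauchy–Schwarz, $\|f\|_\infty^2\le\Sigma_0Q_s(f)$, while $Q_s(f)\le2f(0)$. So $Q_s(f)$, $\|f\|_\infty$ and each term of (3) are bounded by $C$. By (5), with $\nu=\min(1,(a-D)/2)$,

$$|f(r)-f(0)|^2\le Q_s(f)\,\alpha\sum_kq_k|\chi_k(r)-1|^2\le C(|r|/\alpha^{1/D})^\nu .$$

Since $f(0)\ge\eta/2$, we get $f\ge\eta/4$ on a set of $m$-measure at least $c_\eta$. Consequently

$$b+c_\eta(e^{\theta\eta^2/16}-1)\le C\theta .$$

This proves part 3, and attainment follows by compactness. The Lipschitz bounds follow by inserting the maximizer for one value of the parameters into (3) for another. ∎

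### C. Sharpness of the transition

We deduce the last assertions of the Theorem from (4). Since $\Sigma_0(1)=z_-+1$, Lemma 1 shows that $b_c$ exists, is unique and satisfies $b_c\asymp1$. It also shows that $z_b=z_-$ for $b\le b_c$, that $z_b$ is Lipschitz in $\log b$, and that $0\le z_b\le\Sigma_b(s_0)\to0$ uniformly as $b\to\infty$.

Let $b=(1+\eta)b_c$ with $0<\eta\le1$. The optimal $\theta$ is bounded, so $\Sigma_b(1)\le z_--c\eta$. The same bound, with a smaller constant, holds for $s\ge1-c'\eta$. For $s\le1-c'\eta$ we have $z(s)\le z_--c\eta^2$, because $\tau'\ge c$. Hence $z_b\le z_--c\eta^2$ whenever $b\ge(1+\eta)b_c$. It remains to prove (4).

## III. Smallest eigenvalue of MERM: non-backtracking lower bound

Let $\Pi_E$ be the coordinate projection onto a set $E$ of sites.

**Proposition 2.** *Suppose that $b$ stays bounded. Let $s=s_N\in[s_0,1]$ and let $\varepsilon>0$ be small. W.h.p. there is a set $E$ with $|E|\le N^{1-c_\varepsilon}$ such that*

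$$M\succeq z(s)\,\Pi_{E^c}+\Sigma_b(s)\,\Pi_E-C\varepsilon .\tag{6}$$

In particular $\lambda_{\min}\ge z_b-C\varepsilon$ w.h.p. The proof rests on a general fact about randomly permuted matrices.

### A. Sums of randomly permuted matrices

Write $F(X)=X(1-X)^{-1}$.

**Lemma 3.** *Let $L\to\infty$, $L=O(N)$, $\delta=C/L$, and fix $\tau_0\in(0,1)$. Consider at most $L$ deterministic real symmetric matrices $W_\ell$ with zero diagonal and zero row sums, such that*

$$\|W_\ell\|\le1,\qquad |(W_\ell)_{ij}|\le\delta,\qquad \sum_j(W_\ell)_{ij}^2\le\delta,\qquad \frac1N\sum_\ell\operatorname{tr}W_\ell^2\le\tau_0 .$$

*Let $A$ be deterministic and diagonal, with $1\preceq A\preceq C$ and $\operatorname{tr}A^2\sim N$. Set $T_\ell=A^{1/2}O_\ell W_\ell O_\ell^{\mathsf T}A^{1/2}$, where the $O_\ell$ are independent uniform permutation matrices. Then, w.h.p., $\max_\ell\|T_\ell\|<1$ implies $1+\sum_\ell F(T_\ell)\succ0$.*

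*Proof.* We proceed in five steps.

**1. Ihara–Bass reduction.** Let $\mathcal B$ be the block matrix with blocks $\mathcal B_{\ell\ell'}=T_{\ell'}\mathbf 1_{\ell\ne\ell'}$. Suppose that $\max_\ell\|T_\ell\|<1$ and the conclusion fails. By continuity, $(1+\sum_\ell F(tT_\ell))v=0$ for some $t\in(0,1]$ and $v\ne0$. The vectors $u_\ell=(1-tT_\ell)^{-1}v$ then satisfy

$$u_\ell=-t\sum_{\ell'\ne\ell}T_{\ell'}u_{\ell'},$$

so $-1/t$ is an eigenvalue of $\mathcal B$. It therefore suffices to show that $\mathbb E\|\mathcal B^n\|_{\rm HS}^2\to0$ for $n=\lceil C_1\log N\rceil$, with $C_1$ a large constant.

**2. Diagrams.** This expectation is at most $L\sum|\mathbb E\operatorname{tr}T_{\ell_1}\cdots T_{\ell_{2n}}|$. The sum is over cyclic words of colours in which consecutive letters differ, except possibly at times $0$ and $n$. Expand each trace over closed walks $(i_0,\dots,i_{2n}=i_0)$, and group the walks that differ by a relabelling of vertices.

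A *block* is a connected component of the steps of one colour. A *slot* is a block together with one of its vertices. Every vertex other than $i_0,i_n$ carries at least two slots. An *edge* is a block together with a pair of vertices joined in it, and $m_e$ is the number of traversals of the edge $e$. Put $x=\sum_e(m_e-2)_+$.

Averaging over $O_\ell$ labels the slots of colour $\ell$ by a uniform injection $\varphi$ into $\{1,\dots,N\}$. We use the identity

$$\mathbf 1\{\varphi\text{ injective}\}=\sum_\pi\operatorname{sgn}(\pi)\,\mathbf 1\{\varphi\circ\pi=\varphi\},$$

where $\pi$ runs over permutations of these slots. A *diagram* consists of an unlabelled walk, its blocks, and a permutation of all its slots.

In the disjoint union of the blocks, glue the slots belonging to each cycle of the permutation. We call the resulting connected multigraphs *clusters*. The colour is constant on each cluster $\mathcal C$. Let $t_\ell(\mathcal C)$ be the sum, over all labellings of its vertices, of the product of the entries of $W_\ell$ along its steps. A diagram contributes at most

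$$(1+o(1))\,N^{-\#\text{slots}}\prod_{\text{vertices }i}\operatorname{tr}A^{\#\text{visits to }i}\ \prod_{\mathcal C}\sum_\ell|t_\ell(\mathcal C)|.\tag{7}$$

**3. Value of a cluster.** The value vanishes if $\mathcal C$ has a loop or a vertex incident to only one step, so we exclude these cases. Let $v$ be the number of slots of $\mathcal C$ and $x_{\mathcal C}$ its share of $x$. We call $\mathcal C$ *regular* if $v=2$, and claim that

$$N^{-v/2}\sum_\ell|t_\ell(\mathcal C)|\le\begin{cases}\tau_0\,\delta^{x_{\mathcal C}},&v=2,\\ CN^{-v/20}\,\delta^{x_{\mathcal C}},&v\ge3.\end{cases}\tag{8}$$

The first case is immediate. For the second, note that gluing can only increase $\sum_e(m_e-2)_+$. Note also that for $j\ge2$ the entrywise power $W_\ell^{\circ j}$ has absolute row sums at most $\delta^{j-1}$.

For $v\ge5$, replace $m\ge2$ parallel steps by two edges carrying $W_\ell$ and $W_\ell^{\circ(m-1)}$. The theorem of Mingo and Speicher [17, Theorem 6] bounds the sum attached to a connected multigraph by $N^{\mathfrak r}$ times the product of the operator norms on its edges. Here $\mathfrak r=1$ if there is no bridge; otherwise $\mathfrak r$ is half the number of leaves in the tree of two-edge-connected components. Each leaf component has at least two vertices, so $\mathfrak r\le v/4$. Summing over $\ell$ gives (8), since $1+v/4\le v/2-v/20$.

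For $v=3,4$ it suffices to show that $|t_\ell(\mathcal C)|\le N\delta^{1+x_{\mathcal C}}$. Merge $m$ parallel steps into one edge and factor out $\delta^{(m-2)_+}$. Each edge matrix now has norm at most $1$ and squared row norms at most $\delta$. Pendant edges have absolute row sums at most $\delta$, which settles the case of two vertices. Two cases remain.

- If there are pendant vertices, sum over them. This leaves a vertex, an edge or a triangle, with vertex weights bounded by $1$ and at least one of them bounded by $\delta$. The sum is at most $N\delta$.
- Otherwise there is a spanning cycle of length three or four. Fix the label of one vertex. Its two cycle edges give vectors, or diagonal matrices, of Hilbert–Schmidt norm at most $\sqrt\delta$. The remaining sum is a bilinear form or a trace involving these two factors and contractions. It is at most $\delta$, and the total is again at most $N\delta$.

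**4. Weight of a diagram.** Call a slot *special* if it lies in an irregular cluster, at a vertex with three or more slots, or at $i_0$ or $i_n$. Let $w\ge1$ be the number of special slots. Irregular clusters contain at most $\min(2n,w^2/2)\le w\sqrt n$ edges. Hence there are at least $n-x/2-w\sqrt n$ regular clusters.

The *junctions* are $i_0$, $i_n$ and the vertices incident to three or more edges. Let $p$ be the sum of their degrees. Each junction carries a special slot and at most one non-special slot, so

$$p\le2w+\min(4n,w^2)\le\min(4w\sqrt n,\,3w^2).$$

The numbers of visits in excess of two add up to at most $x+p$. Thus the first product in (7) is at most $N^{\#\text{vertices}}e^{o(n)}C^{x+p}$. After (8) is applied, a vertex with $d$ slots is left with the factor $N^{1-d/2}$, which is at most $N^{-d/6}$ for $d\ge3$. Therefore (7) is at most

$$N^2\,\tau_0^n\,e^{o(n)}\,N^{-w/20}\,C^{w\sqrt n}\,(C\delta)^x .$$

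**5. Counting.** The graph consists of $p/2$ chains joining junctions, and the walk cannot turn back inside a chain. There are at most $n^{Cp}$ choices for the graph and its slots. The permutation moves only special slots, so it can be chosen in at most $n^{Cw}$ ways. The walk is a sequence of at most $p+x$ oriented chains, each chosen among $p$. Hence at most $n^{Cw\sqrt n}(3w^2)^x$ diagrams have given $w$ and $x$.

Uniformly in $w\ge1$ and $x\le2n$,

$$n^{Cw\sqrt n}=N^{o(w)},\qquad (Cw^2\delta)^x\le e^{4nw\sqrt{C\delta}}=N^{o(w)}.$$

Summing over $w$ and $x$ gives $\mathbb E\|\mathcal B^n\|_{\rm HS}^2\le N^{3+o(1)}\tau_0^n$, which tends to zero for large $C_1$. ∎

### B. Removal of the extensive eigenvalue

We now prove Proposition 2. Cap the Fourier coefficients by setting

$$(K^0_\ell)_{ij}=\frac1N\sum_{k\ne0}q_k(\varepsilon)\,\chi_k(r_i^\ell-r_j^\ell),\qquad K_\ell=JK_\ell^0J,$$

where $J=1-\mathbf e\mathbf e^{\mathsf T}$ and $\mathbf e=(1,\dots,1)/\sqrt N$. The entries of both matrices are bounded by $C_\varepsilon/L$.

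We have $\mathbb E\sum_\ell\mathbf e^{\mathsf T}K^0_\ell\mathbf e=\Sigma_0(\varepsilon)$, whereas $L\gamma_0\to\infty$. Cauchy–Schwarz therefore gives, w.h.p.,

$$M\succeq\sum_\ell K^0_\ell+L\gamma_0\,\mathbf e\mathbf e^{\mathsf T}\succeq(1-\varepsilon)\sum_\ell K_\ell+\tfrac12L\gamma_0\,\mathbf e\mathbf e^{\mathsf T}.$$

The right side of (6) is bounded, so its components along $\mathbf e$ are absorbed by the last term, up to $o(1)$. It is enough to prove (6) for $\sum_\ell K_\ell$, as a quadratic form on $\mathbf e^\perp$.

### C. Estimates in a single space

Define

$$P_\ell=sK_\ell(1+sK_\ell)^{-1},\qquad y_{i\ell}=\frac Ls(P_\ell)_{ii}\in[0,C_\varepsilon].$$

Write $K_\ell=ZZ^*$ with $Z=J\big(\sqrt{q_k(\varepsilon)/N}\,\chi_k(r_j^\ell)\big)_{jk}$. Then

$$\frac{(P_\ell)_{ii}}s=\max_\xi\big\{2\operatorname{Re}(Z\xi)_i-|\xi|^2-s|Z\xi|^2\big\}.$$

Let $(f,\theta)$ be the maximizer for $\Sigma_{b'}(s)$, where $b'>0$ is arbitrary. Choosing the Fourier coefficients $\xi$ so that $Z\xi=J\big(f(r_j^\ell-r_i^\ell)/L\big)_j$ gives

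$$y_{i\ell}\ge2f(0)-\|f\|_\Gamma^2-\varepsilon\int f^2dm-\frac2N\sum_jf(r^\ell_j-r^\ell_i)-\frac sL\sum_jf(r^\ell_j-r^\ell_i)^2 .$$

By Hoeffding's inequality, the fourth term is at most $\varepsilon$ in absolute value for all $\ell$, except with probability at most $N^{-10}$. For a set $S$ of spaces,

$$\mathbb E\exp\Big(\theta\sum_{\ell\in S}\sum_{j\ne i}f(r^\ell_j-r^\ell_i)^2\Big)\le\exp\Big(L|S|\int(e^{\theta f^2}-1)\,dm\Big).$$

Let $y_i^S$ be the average of $y_{i\ell}$ over $\ell\in S$. Markov's inequality yields

$$\mathbb P\big(y_i^S<\Sigma_{b'}(s)-C\varepsilon\big)\le e^{-b'L|S|}+N^{-10}.\tag{9}$$

We also need a bound on $\operatorname{tr}P_\ell^2$. The nonzero eigenvalues of $K_\ell^0$ are those of the matrix with entries

$$\sqrt{q_k(\varepsilon)q_{k'}(\varepsilon)}\ \frac1N\sum_j\chi_{k'-k}(r_j^\ell).$$

Its off-diagonal part has expected squared Hilbert–Schmidt norm at most $C_\varepsilon N/L^2$. We apply the Hoffman–Wielandt inequality, as in [2], and note that compression by $J$ lowers the eigenvalues. Since $\tau(s)\le1$, we obtain

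$$\frac1N\sum_\ell\operatorname{tr}P_\ell^2\le1+o(1)\quad\text{w.h.p.}\tag{10}$$

### D. Combination of the spaces

We detect the exceptional sites with a small set of spaces, and apply Lemma 3 to the other spaces.

Let $y_i$ be the average of $y_{i\ell}$ over all spaces, and fix $S$ with $|S|=\lceil\varepsilon L\rceil$. By (9) with $b'=(1+\varepsilon)b$ and Lemma 1, w.h.p.

$$\min_iy_i\ge\Sigma_b(s)-C\varepsilon .\tag{11}$$

Next take $b'=\varepsilon^2$ in (9), and recall that $L^2\ge c\log N$. For a suitable constant $C_2$, both sets

$$E_S=\{i:y_i^S<\Sigma_0(s)-C_2\varepsilon\},\qquad E=\{i:y_i<\Sigma_0(s)-(C_2+1)\varepsilon\}$$

have size at most $N^{1-c_\varepsilon}$ w.h.p. Put $A=\Pi_{E_S^c}+\varepsilon^{-1}\Pi_{E_S}$.

For $\ell\notin S$, let $U_\ell$ be the diagonal matrix for which $JU_\ell J$ and $P_\ell$ have the same diagonal. Solving this linear system gives $(U_\ell)_{ii}=(P_\ell)_{ii}+O_\varepsilon(1/(NL))$. Set

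$$W_\ell=(1-\varepsilon)(P_\ell-JU_\ell J).$$

Condition on the spaces in $S$ and on the unordered point sets of the others. Then $A$ is fixed and the $W_\ell$ are independently and uniformly permuted. They satisfy the hypotheses of Lemma 3, by (10) and because $0\preceq P_\ell\preceq1$, $P_\ell\mathbf e=0$ and $(P_\ell)_{ii}\le C_\varepsilon/L$.

We use the matrix Chernoff bound [18, Theorem 2.2] in the following form. Sample positive semidefinite $N\times N$ matrices of norm at most $B$ without replacement, and suppose the mean of their sum has norm at most $\mu$. Then the sum has norm at least $t\ge\mu$ with probability at most $N(e\mu/t)^{t/B}$. Taking $B=C_\varepsilon/L$ and $\mu=N^{-c_\varepsilon}$ shows that, w.h.p.,

$$\|P_\ell^{1/2}\Pi_{E_S}P_\ell^{1/2}\|\le\varepsilon^2/2\qquad\text{for all }\ell\notin S.$$

Drop the index $\ell$, and put $X=(1-\varepsilon)A^{1/2}PA^{1/2}$ and $Y=(1-\varepsilon)P^{1/2}AP^{1/2}$. The last bound gives $Y\preceq(1-\varepsilon)P+\varepsilon/2$. Hence $\|X\|=\|Y\|\le1-\varepsilon/2$ and $1-Y\succeq(1-\varepsilon/2)(1-P)$, so that

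$$F(X)=(1-\varepsilon)A^{1/2}P^{1/2}(1-Y)^{-1}P^{1/2}A^{1/2}\preceq\frac{1-\varepsilon}{1-\varepsilon/2}\,A^{1/2}\,sK\,A^{1/2}.$$

Now $A^{1/2}WA^{1/2}=X-\Delta$ with $\|\Delta\|\le C_\varepsilon/L$, so its norm is below one. Expand the resolvent and use $\pm(F\Delta+\Delta F)\preceq L^{-1/2}F^2+L^{1/2}\Delta^2$ with $F=F(X)$. This gives

$$F(X-\Delta)=F-(1+F)\Delta(1+F)+O_\varepsilon(L^{-2})\preceq(1+o(1))F-\Delta+O_\varepsilon(L^{-3/2}).$$

Inserting these two inequalities into Lemma 3, we find that w.h.p., on $\mathbf e^\perp$,

$$\sum_\ell K_\ell\succeq\operatorname{diag}\Big(\frac{1-\varepsilon}L\sum_{\ell\notin S}y_{i\ell}-\frac1{sA_{ii}}\Big)-o(1).\tag{12}$$

By symmetry and Markov's inequality, w.h.p. (12) holds for all but a vanishing fraction of the sets $S$. Its right side is bounded and its left side is nonnegative, so we may average it over all $S$.

For $i\notin E$, the averaged diagonal entry is at least $\Sigma_0(s)-1/s-C\varepsilon=z(s)-C\varepsilon$. For $i\in E$, Chebyshev's inequality for sampling without replacement shows that $i\in E_S$ for all but a fraction $C_\varepsilon/L$ of the sets $S$. The average of $1/A_{ii}$ is then $\varepsilon+o(1)$, and by (11) the entry is at least $\Sigma_b(s)-C\varepsilon$. This proves Proposition 2. ∎

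## IV. Smallest eigenvalue of MERM: resolvent-based upper bound

Regard a site as a point $x=(x^1,\dots,x^L)$ of $\mathcal H_D^L$. The *modes* $\chi$ are the constant function, indexed by $0$ and with weight $L\gamma_0$, and the functions $\chi_k(x^\ell)$ with $k\ne0$ and weight $\gamma_k>0$. Let $\Lambda$ be the diagonal matrix of weights and $\phi(x)=(\overline{\chi(x)}/\sqrt N)_\chi$.

For any finite set of sites, $M=\Phi\Lambda\Phi^*$, where $\Phi$ has rows $\phi(x_j)^*$. Adding sites can only lower $\lambda_{\min}$. Define

$$G(\lambda)=\Lambda-\Lambda\Phi^*(M-\lambda)^{-1}\Phi\Lambda,\qquad\text{so that}\qquad G(-t)=(\Lambda^{-1}+t^{-1}\Phi^*\Phi)^{-1}.$$

In the next two subsections there are $n\sim N$ independent uniform sites. A random vector $u$, independent of them, is *admissible* if $\mathbb E|u_{\ell k}|^2\le C/N$ for all $(\ell,k)$ and $\mathbb E|u_0|^2\to0$. We write

$$H_u(s)=\sum_{\ell,\,k\neq0}q_k(s)\,|u_{\ell k}|^2 .$$

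For example, $u=\phi(x)$ is admissible, with $H_u=\Sigma_0$.

### A. Resolvent on the negative axis

**Lemma 4.** *For fixed $s\in(0,s_0]$ and admissible $u$, we have $u^*G(z(s))u-H_u(s)\to0$ in probability.*

*Proof.* Put $t=-z(s)\in[1,1/s]$ and $G=G(-t)$. Constants may depend on $s$. Translation invariance on $\mathcal H_D^L$ makes $\mathbb EG$ diagonal, whatever the weights and the number of sites.

**1. A priori bound.** We use the recursion of Sollich and Halees for Gaussian-process learning curves [19], which holds here as an inequality. Let $G_j$ be built from the first $j$ sites, and put $g_{\chi,j}=\mathbb E(G_j)_{\chi\chi}$ and $\sigma_j=N^{-1}\sum_\chi g_{\chi,j}$. With $\phi=\phi(x_{j+1})$,

$$w^*G_{j+1}w=\min_{\xi\in\mathbb C}\big\{(w-\xi\phi)^*G_j(w-\xi\phi)+t|\xi|^2\big\}$$

is concave in $G_j$. Jensen's inequality gives

$$g_{\chi,j+1}\le g_{\chi,j}-\frac{g_{\chi,j}^2}{N(t+\sigma_j)}.$$

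Therefore $g_{\chi,j}\le(\Lambda_\chi^{-1}+\mu_j)^{-1}$, where $\mu_j=\sum_{i<j}[N(t+\sigma_i)]^{-1}$. By (5), $\sigma_j\le C\mu_j^{\beta-1}+1/(N\mu_j)$. As long as $\mu_j\le1$, this implies

$$\mu_{j+1}/\mu_j\ge1+(1+CN\mu_j^\beta)^{-1}.$$

Since $\mu_1\ge N^{-C}$, adding up the doubling times shows that a level $\mu\le1$ is reached within $C(\log N+N\mu^\beta)$ steps. Thus $\mu_n\ge c$, and

$$\mathbb EG\preceq C,\qquad \mathbb E\operatorname{tr}G\le CN .$$

**2. Capping the weights.** The matrix $G'=(G^{-1}+\varepsilon)^{-1}\preceq G$ corresponds to the weights $\Lambda'=(\Lambda^{-1}+\varepsilon)^{-1}$. Let $\Pi$ project onto the modes of weight above $T$. Then $G\preceq2\Pi G\Pi+2T$, so

$$\operatorname{tr}(G-G')\le2\varepsilon T\operatorname{tr}G+\operatorname{tr}(G-2T)_+\le2\varepsilon T\operatorname{tr}G+2\operatorname{tr}\Pi G\Pi .$$

Take $T=\varepsilon^{-1/2}$. By (5), step 1 and diagonality of the means,

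$$\mathbb E\,u^*(G-G')u\le C\varepsilon^{\beta/2}+o(1).$$

**3. Concentration.** Condition on $u$, and put $\kappa=u^*\Lambda'u$, which is bounded in probability. Let $G'_{(j)}$ omit the site $j$, and let $w=G'_{(j)}u$. Omitting this site changes $u^*G'u$ by at most $|\phi(x_j)^*w|^2$, and $w^*\Lambda'^{-1}w\le\kappa$.

Given $w$, the variable $\phi(x_j)^*w$ has second moment at most $\kappa/(\varepsilon N)$. It is a constant plus $L$ independent centred terms, each bounded by $(C_\varepsilon\kappa/L)^{1/2}$. Its fourth moment is thus at most $C_\varepsilon\kappa^2/(NL)$. The Efron–Stein inequality gives

$$\operatorname{Var}(u^*G'u\mid u)\le C_\varepsilon\kappa^2/L .\tag{13}$$

**4. The mean.** With $\phi_j=\phi(x_j)$, the Sherman–Morrison formula gives

$$\Lambda'^{-1}G'+\sum_j\frac{\phi_j\phi_j^*G'_{(j)}}{t+\phi_j^*G'_{(j)}\phi_j}=1 .$$

Take the expectation of a diagonal entry. The numerators are $O_\varepsilon(1/N)$ in root mean square. By (13), the denominators may be replaced by their mean, which we call $1/s'$, at total cost $O_\varepsilon(L^{-1/2})$. Omitting one site changes both $\mathbb EG'_{\chi\chi}$ and $N^{-1}\operatorname{tr}G'$ by $O_\varepsilon(1/N)$. Hence, uniformly in $\chi$,

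$$\mathbb EG'_{\chi\chi}=\frac{1+o(1)}{\Lambda_\chi^{-1}+\varepsilon+s'},\qquad s't+s'\Sigma_0(s'+\varepsilon)=1+o(1).$$

By (5), the second relation forces $s'\ge c$, and so $s't+s'\Sigma_0(s')=1+O(\varepsilon)$. The left side has slope at least $1$ in $s'$ and equals $1$ at $s'=s$. Therefore $s'=s+O(\varepsilon)$ and

$$u^*G'u=(1+O(\varepsilon))H_u(s)+o(1)$$

in probability. Letting $\varepsilon\to0$ proves the lemma. ∎

### B. Continuation up to the edge

**Lemma 5.** *Fix $\varepsilon>0$.*

1. *Let $s_N\in[s_0,1]$ and let $u$ be admissible. Then, in probability,*
$$\big(u^*G(z(s_N))u-H_u(s_N)\big)\,\mathbf 1\{\lambda_{\min}>z(s_N)+\varepsilon\}\to0 .$$
2. *W.h.p., $\lambda_{\min}\le z_-+\varepsilon$.*

*Proof.* Suppose part 1 fails. Along a subsequence, we can select one outcome for each $N$ such that $\lambda_{\min}>z(s_N)+\varepsilon$, the difference stays away from zero, $H_u(1)$ is bounded, and the convergence of Lemma 4 holds at every rational $s\le s_0$.

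The functions $z$ and $H_u$ are locally uniformly bounded on $\operatorname{Re}s>0$. We also have

$$\mathcal R(\lambda):=u^*G(\lambda)u=u^*\Lambda u-\int\frac{d\nu(y)}{y-\lambda},$$

where $\nu$ is a positive measure on the spectrum of $M$. This function is nonnegative on the negative axis and bounded at $z(s_0)$. Comparing its values at $z(s_0)$ and $z(s_0)/2$ bounds $\int(1+y)^{-2}d\nu$. So $\mathcal R$ is locally uniformly bounded on $\operatorname{Re}\lambda<z(s_N)+\varepsilon$.

By Montel's theorem we may assume that $s_N,z,H_u,\mathcal R$ converge to $\bar s,\bar z,\bar H,\bar{\mathcal R}$. We have $\bar{\mathcal R}\circ\bar z=\bar H$ on $(0,s_0]$. Since $\bar z$ is nondecreasing on $(0,1]$, analyticity extends this identity to a neighbourhood of $(0,\bar s]$. This is a contradiction.

If part 2 fails, run the same argument with $s_N=1$ and $u=\phi(x)$. It gives $\bar{\mathcal R}\circ\bar z=\bar H$ near $s=1$. This is impossible, because $z'(1)=0$ while $H_u'(1)=\Sigma_0'(1)=-1$. ∎

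### C. Planting a defect

Fix $b'>0$ and $\eta>0$, and suppose that $b'L^2\le(1-2\eta)\log N$. We show in this subsection and the next that

$$\lambda_{\min}\le z_{b'}+3\varepsilon\quad\text{w.h.p.}\tag{14}$$

By Lemma 5 we may assume $z_{b'}<z_-$. Then there is $s\in(s_0,1)$ with $z(s)=\Sigma_{b'}(s)=z_{b'}$. Let $(f,\theta)$ be the maximizer in (3), and put

$$\rho=e^{\theta f^2},\qquad\psi=\rho-1,\qquad w=\int\psi f^2dm .$$

By Lemma 1, $0\le\psi\le C$ and $\int\psi\,dm\le C$. Stationarity in $\theta$ and in $f$ gives

$$\int(\rho\log\rho-\rho+1)\,dm=b',\qquad 1-\frac s\alpha\widehat{\psi f}(k)=\frac{\hat f(k)}{\alpha q_k},\qquad z(s)=Q_s(f)+sw .\tag{15}$$

For the third identity, note that the first gives $\Sigma_{b'}(s)=2f(0)-Q_s(f)-sw$, and the second gives $f(0)=Q_s(f)+sw$.

Let $\mathcal X$ be a Poisson process on $\mathcal H_D^L$ of intensity $N'=N-N^{2/3}$. It has at most $N$ points w.h.p., so it suffices to prove (14) for $\mathcal X$. Put $R(x)=\prod_\ell\rho(x^\ell)$. The *planted* process $\mathcal X^+$ consists of a uniform point $x_0$ and a Poisson process of intensity $N'R(\cdot-x_0)$.

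**Lemma 6.** *The total variation distance between the laws of $\mathcal X$ and $\mathcal X^+$ tends to zero.*

*Proof.* We use a truncated second moment. By Mecke's formula, the likelihood ratio is

$$Y=\frac1{N'}\sum_{x\in\mathcal X}Y_x,\qquad Y_x=e^{-N'\int(R-1)}\prod_{y\in\mathcal X\setminus\{x\}}R(y-x).$$

Let $\tilde Y$ retain only the terms with $Y_x\le N^{1-\eta}$. Under the planted law, $\log Y_{x_0}$ has mean and variance

$$N'\int(R\log R-R+1)=(1+o(1))\,b'L^2,\qquad N'\int R\log^2R=O(L^2).$$

Chebyshev's inequality gives $\mathbb E\tilde Y\to1$.

The diagonal terms of $\mathbb E\tilde Y^2$ contribute at most $N^{1-\eta}/N'\to0$. The others contribute at most

$$\int R(x)R(-x)\exp\Big(N'\int(R(y)-1)(R(y-x)-1)\,dy\Big)dx .\tag{16}$$

Let $h(r)=\int\psi(r')\psi(r'-r)\,dr'$, so that $0\le h\le C\alpha$ and $\int h\,dr\le C\alpha^2$. Expanding the products shows that the inner integral in (16) equals $\sum_\ell h(x^\ell)+O(L^2\alpha^2)$. Since $L=O(\sqrt{\log N})$, (16) is at most

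$$(1+o(1))\Big(\int\rho(r)\rho(-r)e^{Nh(r)}dr\Big)^L\le(1+o(1))\Big(1+\frac{e^{CL}}N\Big)^L\longrightarrow1 .$$

Thus $\tilde Y\to1$ in mean square. Also $\mathbb E(Y-\tilde Y)\to0$, and so $\mathbb E|Y-1|\to0$. ∎

### D. A trial vector on the defect

We have $R(x)\ge1+\sum_\ell\psi(x^\ell)$. We may therefore realize $\mathcal X^+$ so that it contains $\mathcal X$, the point $x_0$, and Poisson processes $\mathcal X_\ell$ of intensities $N'\psi(y^\ell-x_0^\ell)\,dy$. The latter are independent given $x_0$, and $\mathcal X$ is independent of all these added points. Define

$$v_{x_0}=1,\qquad v_y=-\frac sLf(y^\ell-x_0^\ell)\ \ (y\in\mathcal X_\ell),\qquad u=\sum_yv_y\,\phi(y),$$

where the sum includes $x_0$. Campbell's formulas and (15) give $|v|^2=1+s^2w+o(1)$ in probability, $\mathbb E|u_0|^2=O(L^2/N)$, and

$$N\,\mathbb E|u_{\ell k}|^2=\Big|\frac{\hat f(k)}{\alpha q_k}\Big|^2+s^2w+o(1)$$

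uniformly in $(\ell,k)$. The right side is bounded, by the second identity in (15). Hence $u$ is admissible, and

$$\mathbb EH_u(s)=Q_s(f)+s^2w\,\Sigma_0(s)+o(1)=z(s)(1+s^2w)+o(1).$$

By Markov's inequality, the event $\mathcal E=\{H_u(s)\le z(s)|v|^2+\varepsilon\}$ has probability at least $c_\varepsilon>0$. It is independent of $\mathcal X$.

Let $\Omega$ and $\Omega^+\subset\Omega$ be the events that $\lambda_{\min}>z(s)+3\varepsilon$ for $\mathcal X$ and for $\mathcal X^+$, respectively. On $\Omega$, extend $v$ to the sites of $\mathcal X$ so as to minimize the quadratic form of $M-z(s)$. By the Schur complement formula, the minimum is

$$u^*G(z(s))u-z(s)|v|^2 .$$

By Lemma 5, this is at most $2\varepsilon$ on $\Omega\cap\mathcal E$, outside an event of vanishing probability. The extended vector has norm at least one, so $\Omega^+$ then fails. Using Lemma 6,

$$c_\varepsilon\,\mathbb P(\Omega)\le\mathbb P(\Omega)-\mathbb P(\Omega^+)+o(1)\longrightarrow0 .$$

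This proves (14).

To obtain (4), pass to a subsequence along which $b\to\bar b\in[0,\infty]$. The lower bound on $\lambda_{\min}$ is Proposition 2 if $\bar b<\infty$. If $\bar b=\infty$, it follows from $M\succeq0$ and $z_b\to0$. The upper bound is Lemma 5 if $\bar b=0$. Otherwise it follows from (14) and Section II C on letting $b'\uparrow\bar b$. The Theorem is proved. ∎

## V. Applications

### A. Overlaps of place fields

Let $\Gamma$ be the common volume of two balls of radius $R_0<1/2$ in the torus. Before normalization, the asymptotics of Bessel functions give

$$\gamma_k=\frac{R_0^{D-1}}{\pi^2|k|^{D+1}}\Big[\cos^2\Big(2\pi R_0|k|-\frac{(D+1)\pi}4\Big)+O(|k|^{-1})\Big].$$

In the cone $k_1\ge|k|/2$, increasing $k_1$ by one advances the phase by an amount in $[\pi R_0,2\pi R_0]\subset(0,\pi)$. One of the two corresponding cosines is therefore bounded away from zero. Thus (2) holds with $a=D+1$. The edge is of order $\alpha^{1+1/D}$, and the critical number of spaces is of order $\sqrt{\log N}$ in every dimension.

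### B. Explicit solution on the circle

Put $I(x)=\int_0^x\sqrt{e^{y^2}-1}\,dy$. For $0<\lambda\le1$, let $\omega=1+\sqrt{1-\lambda}$ and

$$B(\lambda)=\omega\,\max_{x\ge0}\Big\{\frac{\omega x^2}\lambda-I(x)\Big\}.$$

This function decreases continuously and strictly from $+\infty$ to $B(1)$. For $\lambda=1$ the maximizer solves $e^{x^2}=1+4x^2$, so $x^2\approx2.3367$. Quadrature gives $B(1)\approx0.680$.

**Corollary 7.** *Let $D=1$. Suppose that all $\hat\Gamma(k)$ are positive and $\hat\Gamma(k)\sim\kappa/k^2$ with $\kappa>0$, or that $\Gamma(r)=\frac12-|r|$ on $|r|\le\frac12$. If $(\log N)/L^2\to b\in(0,\infty)$, then, in probability,*

$$\frac{\lambda_{\min}}{z_-}\longrightarrow\begin{cases}1,&b\le B(1),\\ B^{-1}(b)<1,&b>B(1).\end{cases}$$

*The critical number of spaces is $\sqrt{(\log N)/B(1)}\approx1.21\sqrt{\log N}$.*

The first case includes the periodized exponential kernel. The second is the place-field model of [4] with $\phi_0=1/2$.

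*Proof.* Consider the first case. Riemann sums give $s_*\sim4/(\kappa\pi^2\alpha^2)$ and, after normalization, $z(s)\to2/\sqrt s-1/s$. In the variable $y=4r/\alpha$ we have

$$dm=\tfrac14\,dy,\qquad \|f\|_\Gamma^2=\tfrac14\int f'^2dy+o(Q_s(f)),$$

since any fixed finite set of frequencies contributes $O(\alpha^2)\int f^2dm$. For bounded $Q_s(f)$, the expression in (3) is therefore

$$2f(0)-\frac{sb}\theta-\frac14\int\big(f'^2+V(f)\big)dy+o(1),\qquad V(f)=\frac s\theta(e^{\theta f^2}-1).$$

The function $f$ has mean zero, so it vanishes somewhere. Apply $f'^2+V\ge2|f'|\sqrt V$ on the two arcs joining this zero to the origin. With $x=\sqrt\theta f(0)$, we obtain

$$\frac14\int\big(f'^2+V(f)\big)dy\ge\frac{\sqrt s}\theta\,I(x).$$

On the line, equality holds for the even, exponentially decaying solution of $|f'|=\sqrt{V(f)}$. Cutting it off, subtracting its mean and approximating by trigonometric polynomials shows that the bound is asymptotically attained. Maximizing over $\theta$ at fixed $x$ gives

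$$\Sigma_b(s)\longrightarrow\sup_{x>0}\frac{x^2}{\sqrt s\,I(x)+sb},$$

uniformly on $[s_0,1]$ by Lemma 1. In the limit, $z(s)=\lambda$ means $s=\omega^{-2}$, and the condition $\Sigma_b(s)\ge\lambda$ becomes $b\le B(\lambda)$. The Theorem now gives the result.

For $\Gamma(r)=\frac12-|r|$, the coefficients with $k\ne0$ are $1/(\pi k)^2$ for odd $k$ and zero for even $k$. Then $f(r+\frac12)=-f(r)$. Each integral is twice the integral over an interval of length $\frac12$ that contains the origin and ends at zeros of $f$. The same computation applies with $\alpha/2$ in place of $\alpha$. ∎

### C. Eigenvectors below the edge

**Corollary 8.** *Assume (2) and $c\sqrt{\log N}\le L\le CN$, and fix $\eta\in(0,1)$. W.h.p. there is a set $E$ of at most $N^{1-c_\eta}$ sites with the following property. Every unit vector $v$ in the span of the eigenvectors with eigenvalues below $(1-\eta)z_-$ satisfies $\sum_{i\in E}v_i^2\ge\eta/2$. In particular, there are at most $N^{1-c_\eta}$ such eigenvalues.*

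*Proof.* Take $s=1$ in Proposition 2. Since $\Sigma_b\ge0$,

$$(1-\eta)z_-\ge v^{\mathsf T}Mv\ge z_-\big(1-|\Pi_Ev|^2\big)-C\varepsilon .$$

Choose $\varepsilon$ small. The bound on the number of eigenvalues follows because $\Pi_E$ is injective on the span. ∎

## VI. Conclusion

For kernels satisfying (2), the lower edge of equation (1) locates the smallest eigenvalue of a MERM far below the extensive regime in which that equation was derived. It does so down to a sharp threshold of order $\sqrt{\log N}$. For fewer spaces, with $L$ still tending to infinity, the bottom of the spectrum is set by rare sites with crowded neighbourhoods. These statements are asymptotic; we have not estimated finite-size corrections, and fixed $L$ is not covered.

The square root relies on every site being present in every space. If each place field is deleted independently with probability $\rho_0\in(0,1)$, in the spirit of the diluted model of [4], then w.h.p. $M$ has a zero row whenever $N\rho_0^L\to\infty$. At least of order $\log N$ spaces are then needed. It would be interesting to find the threshold for the other variants of [4], and the fluctuations of $\lambda_{\min}$ near the transition.

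## References

[1] M. Mézard, G. Parisi and A. Zee, *Spectra of Euclidean random matrices*, Nucl. Phys. B 559 (1999).

[2] V. Koltchinskii and E. Giné, *Random matrix approximation of spectra of integral operators*, Bernoulli 6 (2000).

[3] C. Bordenave, *Eigenvalues of Euclidean random matrices*, Random Struct. Algorithms 33 (2008).

[4] A. Battista and R. Monasson, *On the spectrum of multi-space Euclidean random matrices*, arXiv:2003.07590.

[5] A. Battista and R. Monasson, *Capacity-resolution trade-off in the optimal learning of multiple low-dimensional manifolds by attractor neural networks*, arXiv:1910.05941.

[6] G. Biroli and R. Monasson, *A single defect approximation for localized states on random lattices*, J. Phys. A 32 (1999).

[7] J. Alt, R. Ducatez and A. Knowles, *Extremal eigenvalues of critical Erdős–Rényi graphs*, Ann. Probab. 49 (2021).

[8] K. Tikhomirov and P. Youssef, *Outliers in spectrum of sparse Wigner matrices*, Random Struct. Algorithms 58 (2021).

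[9] I. Dumitriu and Y. Zhu, *Extreme singular values of inhomogeneous sparse random rectangular matrices*, arXiv:2209.12271.

[10] I. Dumitriu, H.-X. Wang, Z. Wang and Y. Zhu, *Singular values of sparse random rectangular matrices: emergence of outliers at criticality*, preprint (2025).

[11] J. Bryson, R. Vershynin and H. Zhao, *Marchenko–Pastur law with relaxed independence conditions*, Random Matrices Theory Appl. 10 (2021).

[12] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel and C. Male, *Freeness over the diagonal for large random matrices*, Ann. Probab. 49 (2021).

[13] V. L. Alev and S. Rao, *Rotating walks, derandomized squares, and permutation conjugated walks*, arXiv:2611.13693.

[14] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal. 34 (2024).

[15] F. Benaych-Georges, C. Bordenave and A. Knowles, *Spectral radii of sparse random matrices*, Ann. Inst. H. Poincaré Probab. Stat. 56 (2020).

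[16] C. Bordenave and B. Collins, *Eigenvalues of random lifts and polynomials of random permutation matrices*, Ann. Math. 190 (2019).

[17] J. A. Mingo and R. Speicher, *Sharp bounds for sums associated to graphs of matrices*, J. Funct. Anal. 262 (2012), arXiv:0909.4277.

[18] J. A. Tropp, *Improved analysis of the subsampled randomized Hadamard transform*, Adv. Adapt. Data Anal. 3 (2011), arXiv:1011.1595.

[19] P. Sollich and A. Halees, *Learning curves for Gaussian process regression: approximations and bounds*, Neural Comput. 14 (2002), arXiv:cond-mat/0105015.
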